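# Absolute Value Equations with Small Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the absolute value equation (AVE) $Ax-|x|=b$ has a solution whenever $b<0$ and no singular value of the $n\times n$ matrix $A$ exceeds $c\gamma$. Here $\gamma=\min_i|b_i|/\max_i|b_i|$, and $c$ is a small positive constant that does not depend on $n$. No sign or sparsity condition is placed on $A$. Under these assumptions a solution can be computed by polynomially many exact arithmetic operations. With a smaller constant $c(\varepsilon)$ there are at least $(2-\varepsilon)^n$ solutions. The bound $c\gamma$ is best possible up to the value of $c$. The proof rounds a point satisfying $Ax-b\ge|x|$ to an exact solution by repeated vector balancing.

**Key words.** absolute value equations, singular values, linear complementarity problems, discrepancy

**AMS Classifications.** 90C33, 15A06, 15A18, 11K38

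## 1. Introduction

This paper concerns the solvability of the absolute value equation

$$Ax-|x|=b,\tag{1}$$

with $A\in R^{n\times n}$ and $b\in R^n$, when the singular values of $A$ are small.

Mangasarian and Meyer [11] settled two cases by singular values alone. If all of them exceed 1, then (1) has a unique solution for every $b$ [11, Proposition 3]. If all are below 1 and $0\ne b\ge0$, then it has none [11, Proposition 9]. For small $A$ and $b<0$ they needed more. Either $A$ must be nonnegative with $\|A\|<1$ [11, Proposition 5], or it must satisfy

$$\|A\|_\infty<\gamma/2,\qquad \gamma=\min_i|b_i|\big/\max_i|b_i|,\tag{2}$$

in which case there are exactly $2^n$ solutions [11, Proposition 6].

Hladík [7] weakened (2), and the survey [8] collects the known conditions. His conditions require the spectral radius of $|A|$ to be below 1. Both that radius and $\|A\|_\infty$ can be as large as $\sqrt n\,\|A\|$. In terms of singular values, these results therefore require a bound of order $\gamma/\sqrt n$.

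We remove the dependence on $n$. Our main result is that, with $c=10^{-8}$,

$$b<0\ \text{ and }\ \|A\|\le c\gamma\quad\Longrightarrow\quad\text{the AVE (1) has a solution.}\tag{3}$$

We have not optimized $c$, and (3) improves on (2) only in very high dimension. To our knowledge it was not known for any positive constant.

The usual existence arguments do not apply here. The map $x\mapsto Ax-|x|$ is not onto, so its degree is zero. A contraction argument needs the orthant of a solution, and under (3) all but an exponentially small fraction of the orthants may contain none (Example 2).

Choosing the orthant is a problem in discrepancy theory. Guo, Fang and Lu [6] recently proved the Komlós conjecture: vectors of length at most 1 can be given signs so that every component of their sum is bounded by an absolute constant. An elementary proof is in [9] and an algorithm is in [5]. For $b=-e$ that theorem gives a sign vector with residual $O(\|A\|)$ in (1). It does not give a solution. Removing the residual changes the magnitudes $|x_j|$, these changes return through $A$, and they may concentrate in a few components. Our contribution is a rounding scheme that controls this feedback in every component.

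Our notation is as follows. A prime denotes transposition, $e$ is a vector of ones, and $W_i$ is row $i$ of a matrix $W$. Absolute values and inequalities are componentwise. The 2-norm is $\|\cdot\|$, so $\|A\|$ is the largest singular value of $A$. The largest absolute row and column sums of $W$ are $\|W\|_\infty$ and $\|W\|_1$, and we recall that $\|W\|^2\le\|W\|_1\|W\|_\infty$. For $u>0$ we put $\gamma(u)=\min_iu_i/\max_iu_i$. An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers. We make no claim about bit complexity. Throughout, $c=10^{-8}$.

## 2. Absolute Value Equations and Vector Balancing

We first observe that vector balancing is a special case of (1).

**Proposition 1. Vector Balancing as an AVE** *Let $V\in R^{m\times d}$, $a>0$, $b=-e$ and*

$$A=a\begin{bmatrix}0&0&0\\ V&0&0\\ -V&0&0\end{bmatrix}\in R^{(d+2m)\times(d+2m)}.$$

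*Then $\|A\|=\sqrt2\,a\|V\|$, and (1) is solvable if and only if $\|Vs\|_\infty\le1/a$ for some $s\in\{\pm1\}^d$.*

*Proof.* The norm is immediate. For $x=(s,v,w)$ the AVE reads $|s|=e$, $|v|=e+aVs$, $|w|=e-aVs$. $\diamondsuit$

Thus (3) contains the Komlós bound for matrices with $\|V\|\le1$, and in particular for orthogonal matrices. In this special case there is no feedback.

For the general case we need a balancing bound that becomes small with the row norms, even when the column norms are large. The next lemma is a tool, and its proof adapts the algorithm of Guo, Fang and Lu [5]. The removal of dominant entries, the Gram matrix of squared rows and the curvature argument are taken from there, and they build on [1,4]. We use rational weights and a rational potential, and we keep the row and column norms separate.

**Lemma 1.** *Let $k\ge5$ be an integer and $a>0$. Let $W\in R^{m\times d}$ have rows of norm at most $a$ and columns of norm at most $2^{k^2}a$. Let $l\le0\le u$ in $R^d$ with $u-l\le2e$. Then there is a vector $\xi$ such that*

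$$\xi_j\in\{l_j,u_j\}\ \text{ for all } j,\qquad\|W\xi\|_\infty\le200ka.$$

*It can be computed in a number of operations polynomial in $m$, $d$ and $k$.*

*Proof.* Discard the indices with $l_j=u_j$. Write $\xi_j=\frac12(u_j-l_j)(x_j-x_j^0)$, where $x_j^0=-(u_j+l_j)/(u_j-l_j)\in[-1,1]$. Absorb the factors $\frac12(u_j-l_j)\le1$ into the columns, scale so that $a=1$, and append the negative of every row. Put

$$\kappa=k^2,\qquad z=25k,\qquad N=z^2=625\kappa.$$

The rows now have norm at most 1, and the squared column norms are at most $2\cdot4^\kappa$. We must find $x\in\{\pm1\}^d$ with $W(x-x^0)\le8ze$.

*(a) Bookkeeping.* Starting from $x^0$, we move $x$ inside $[-1,1]^d$. An index $j$ is *active* if $|x_j|<1$, and only active components move. Let $\nu$ be the number of active indices.

Row $i$ carries an index set $J_i$, initially its support, and a slack $s_i$, initially $4z$. A move from $x$ to $x+th$ subtracts $t\sum_{j\in J_i}W_{ij}h_j$ from $s_i$. Let $p_i\in R^d$ have components $p_{ij}=W_{ij}^2$ on $J_i$ and zero elsewhere, and let $q_i=e'p_i$.

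At the start and after every move we delete the inactive indices from each $J_i$. Then, as long as some $j\in J_i$ has $p_{ij}>q_i/N$, we delete it and update $q_i$. A deletion of this second kind lowers $\sqrt{q_i}$ by at least $W_{ij}^2/(2\sqrt{q_i})\ge|W_{ij}|/(2z)$. The entries of row $i$ deleted in this way therefore have absolute sum at most $2z$.

When all $J_i$ are empty, we set the remaining active components to 1 and stop. Then

$$W_i(x-x^0)\le(4z-s_i)+2\cdot2z.$$

So it suffices to reach that point with all slacks positive. Until then $\nu\ge N$, because a nonempty $J_i$ has at least $N$ elements.

*(b) The invariant.* From now on $i$ ranges over the rows with $J_i\neq\emptyset$. Define

$$E_i=\sum_jp_{ij}(2-x_j^2),\qquad r_i=\frac{NE_i}{s_i^2},\qquad w_i=\frac{4Nr_i^\kappa}{E_i^2},$$

$$M=\sum_iw_ip_ip_i',\qquad\Phi=\sum_{j\ge0}e'M^je.$$

Note that $q_i\le E_i\le2q_i$, and that $w_i$ is a constant times $E_i^{\kappa-2}s_i^{-2\kappa}$. We maintain

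$$s_i>0,\qquad r_i\le2,\qquad\Phi\le3d.\tag{4}$$

Deletions increase neither $r_i$ nor any entry of $M$, so they do not increase $\Phi$. Initially $r_i=E_i/16\le1/8$, and hence

$$(Me)_j\le\frac N4\sum_ir_i^{\kappa-1}p_{ij}\le4N2^{-\kappa}\le\frac12.$$

Thus (4) holds at the start, with $\Phi\le2d$.

The matrix $M$ is positive semidefinite and entrywise nonnegative. It has a nonnegative unit eigenvector for the eigenvalue $\|M\|$, so $e'M^je\ge\|M\|^j$. Therefore (4) implies

$$\|M\|\le1-\frac1{3d},\qquad\Phi=e'(I-M)^{-1}e.\tag{5}$$

Since $M$ vanishes outside the active indices, $\sum_iw_iq_i^2=e'Me\le\nu$. This has two consequences.

- Call row $i$ *tight* if $r_i\ge1$. Since $w_iq_i^2\ge Nr_i^\kappa$, at most $\nu/N$ rows are tight.
- Since $\|p_i\|^2\le q_i^2/N$, the trace of $M$ is at most $\nu/N$. Hence at most $2\nu/N$ eigenvalues of $M$ exceed $1/2$.

*(c) The direction.* Dots denote derivatives at $t=0$ along $x+th$, with the sets $J_i$ fixed. Call $h$ *admissible* if it is supported on the active indices, $x'h=0$, $\dot\Phi=0$, and $\dot s_i=\dot E_i=0$ for every tight row. We claim that some admissible $h\ne0$ has $\ddot\Phi\le0$.

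Let $v=(I-M)^{-1}e$. Require in addition that $\dot Mv$ be orthogonal to the eigenvectors of $M$ with eigenvalues above $1/2$. All these conditions are linear in $h$, and they leave a subspace of dimension at least $\nu-2-4\nu/N>\nu/4$. On this subspace,

$$\ddot\Phi=v'\ddot Mv+2v'\dot M(I-M)^{-1}\dot Mv\le v'\ddot Mv+4\|\dot Mv\|^2.$$

Put $\mu_i=w_i(p_i'v)^2$ and

$$\ell_i=\frac{\dot w_i}{w_i}=(\kappa-2)\frac{\dot E_i}{E_i}-2\kappa\frac{\dot s_i}{s_i}.$$

The matrix with columns $\sqrt{w_i}\,p_i$ has norm at most 1, so $\|\dot Mv\|^2\le\sum_i\mu_i\ell_i^2$. Moreover $v'\ddot Mv=\sum_i\mu_i\ddot w_i/w_i$, where

$$\frac{\ddot w_i}{w_i}\le\ell_i^2+2\kappa\Big(\frac{\dot s_i}{s_i}\Big)^2-\frac{2(\kappa-2)}{E_i}\sum_jp_{ij}h_j^2.$$

It follows that $\ddot\Phi\le h'Qh-h'Gh$, where $G$ is diagonal and

$$h'Qh=\kappa^2\sum_i\mu_i\Big[10\Big(\frac{\dot E_i}{E_i}\Big)^2+41\Big(\frac{\dot s_i}{s_i}\Big)^2\Big],\qquad G_{jj}=\kappa\sum_i\frac{\mu_ip_{ij}}{E_i}.$$

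Both forms are positive semidefinite on the $\nu$ active components. From $p_{ij}\le E_i/N$ and $s_i^{-2}\le2/(NE_i)$ we obtain

$$Q_{jj}\le\kappa^2\sum_i\mu_i\Big[\frac{40p_{ij}^2}{E_i^2}+\frac{41p_{ij}}{s_i^2}\Big]\le\frac{122\kappa}NG_{jj}\le\frac14G_{jj}.$$

If $G$ is positive definite, then $G^{-1/2}QG^{-1/2}$ has trace at most $\nu/4$, and so at most $\nu/4$ eigenvalues above 1. Our subspace then contains a unit vector with $h'Qh\le h'Gh$. For singular $G$, apply this to $G+\delta I$ and let $\delta\downarrow0$. This proves the claim.

No eigenvectors need be computed. The form $\ddot\Phi$ is not positive definite on the admissible subspace, so symmetric Gaussian elimination produces a suitable $h$ at its first nonpositive pivot. We scale it so that $\|h\|_\infty=1$.

*(d) The step.* Let $\rho=1/(250\kappa d^2)$ and $t_0=\rho^3/(24d)$. We move to $x+th$ with the largest $t\le t_0$ that stays in the cube. No move lowers $\|x\|^2$. Each move either raises it by at least $t_0^2$ or makes an index inactive. Hence there are at most $2d/t_0^2$ moves.

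For complex $|t|\le\rho$, the relative change of $s_i$ is at most $\rho\sqrt{dq_i}/s_i\le d\rho$, and that of $E_i$ is at most $3\rho$. So a move keeps $s_i$ positive, and keeps $r_i\le2$ in rows that are not tight. In a tight row $s_i$ is unchanged and $E_i$ does not increase.

For the same complex $t$, the relative change of $w_i$ is at most $36\kappa d\rho\le1/(6d)$. The series for $\Phi(t)$ is therefore dominated termwise by the series for $(1+\frac1{6d})M$. By (5), every eigenvalue $\lambda$ of $M$ satisfies $1-(1+\frac1{6d})\lambda\ge(1-\lambda)/2$. Thus $\Phi(t)$ is analytic and bounded by $6d$ on this disc. Since $\dot\Phi=0$ and $\ddot\Phi\le0$, Cauchy's estimates show that one move raises $\Phi$ by at most $12d(t_0/\rho)^3$. All moves together raise it by at most $24d^2t_0/\rho^3=d$. Hence (4) holds throughout. $\diamondsuit$

## 3. Existence of Solutions for Small Singular Values

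Every solution of (1) satisfies the convex inequality $Ax-b\ge|x|$. We now show that a point satisfying this inequality can be rounded to a solution, provided that $A$ is small in the scaling given by that point. The matrix $V$ below records further quantities that the rounding nearly preserves. We shall use it to count solutions.

**Proposition 2. Rounding a Feasible Point to a Solution** *Suppose that $y^0=Ax^0-b$ satisfies $y^0\ge|x^0|$ and $y^0>0$. Let $Y=diag(y^0)$ and assume that $\|Y^{-1}AY\|\le c$. Then for every $V\in R^{m\times n}$ with $\|V\|\le1$, the AVE (1) has a solution $x$ with*

$$0.99\,y^0\le|x|\le1.01\,y^0,\qquad\|VY^{-1}(x-x^0)\|_\infty\le10^6.$$

*Given $x^0$ and $V$, it can be computed in a number of operations polynomial in $m$ and $n$.*

**Remark 1.** Each round of the proof makes two moves, and each move is an exactly linear balancing problem. The first chooses tentative signs and leaves small nonnegative gaps in the unsolved equations. The second rounds each gap to 0 or 1. It is chosen so that the gaps equal to 1 carry little of the squared norm of any row. The balancing errors then decrease geometrically from round to round. Large entries are set aside and paid for only once, as in [2,5].

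*Proof.* Replacing $x,A,b$ by $Y^{-1}x,\ Y^{-1}AY,\ Y^{-1}b$, we may assume that $y^0=e$ and $\|A\|\le c$. Put

$$y(x)=Ax-b=e+A(x-x^0),\qquad P=\frac12\begin{bmatrix}V\\A/c\end{bmatrix},\qquad\eta=0.01.$$

Then $\|P\|\le1$ and

$$\|y(x)-e\|_\infty\le2c\,\|P(x-x^0)\|_\infty.\tag{6}$$

For diagonal $S$ with entries in $\{0,\pm1\}$, the Neumann series gives $\|(I-SA)^{-1}-I\|\le2c$. For $D=diag(\pm1)$ it gives $\|(A-D)^{-1}\|\le2$.

We construct a finite sequence of points, each of which will satisfy

$$\|y(x)-e\|_\infty\le\eta.\tag{7}$$

The construction of a point uses (7) only for earlier points. Part (e) then proves (7) for the new point.

*(a) Gap moves.* For $D=diag(\pm1)$, call

$$g=y(x)-Dx=(A-D)x-b$$

the *gap* of $x$. Suppose that $0\le g\le e$. A *gap move* chooses $\zeta_j\in\{-g_j,1-g_j\}$ for each $j$ and adds $h=(A-D)^{-1}\zeta$ to $x$. The new gap $g+\zeta$ lies in $\{0,1\}^n$.

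Let $F$ be the set where the new gap is 1. Let $S$ be $D$ with its diagonal entries on $F$ replaced by zero. The new point satisfies

$$x_j=S_{jj}\,y_j(x)\quad(j\notin F),\qquad|x_j|=|y_j(x)-1|\quad(j\in F).\tag{8}$$

We begin with a gap move from $x^0$, taking $D$ with $Dx^0=|x^0|$. We choose $\zeta$ by Lemma 1 applied to $P(A-D)^{-1}$, with $k=5$ and $a=2$. This move has $\|Ph\|_\infty\le2000$.

*(b) The data of a round.* It is convenient to number the rounds $k=10,11,\dots$. Round $k$ starts from $x^k,F_k,S_k$ satisfying (8). The first such triple is the result of the opening move. Let $\Pi_k$ be the coordinate projection onto $F_k$, and let

$$H_k=\{h\mid h_j=(S_k)_{jj}(Ah)_j\ \text{ for all }j\notin F_k\}.$$

These are the displacements that preserve the equations outside $F_k$. Each $h\in H_k$ satisfies $h=(I-S_kA)^{-1}\Pi_kh$. The moves of round $k$ will lie in $H_k$, and we shall have $H_{k+1}\subseteq H_k$.

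Put $a_k=2^{11-k}$ and $\tau_k=a_k/(4000k)$. We carry a matrix $W_k$ whose columns vanish outside $F_k$. Split it as $W_k=U_k+T_k$, where $U_k$ holds the entries of absolute value above $\tau_k$ and $T_k$ holds the others. The recursion is

$$W_{10}=P(I-S_{10}A)^{-1}\Pi_{10},\qquad W_{k+1}=T_k(I-S_{k+1}A)^{-1}\Pi_{k+1}.$$

Then $Ph=W_{10}h$ on $H_{10}$, and $T_kh=W_{k+1}h$ on $H_{k+1}$. By induction,

$$Ph=\sum_{l=10}^kU_lh+T_kh\qquad(h\in H_k).\tag{9}$$

We shall maintain the following bounds, which hold for $k=10$:

$$\text{every row of }W_k\text{ has norm at most }a_k,\qquad\|W_k\|\le2^{(k-1)^2}a_k.\tag{10}$$

They imply

$$\|U_k\|_\infty\le a_k^2/\tau_k=4000ka_k.\tag{11}$$

Likewise $\|U_k\|_1\le\|W_k\|^2/\tau_k$. Hence $\|U_k\|\le4000k\|W_k\|$ and $\|T_k\|\le4001k\|W_k\|$. Since $2^{14}k\le2^{2k-1}$ for $k\ge10$,

$$2\|T_k\|+\|W_k\|\le2^{13}k\|W_k\|\le2^{k^2}a_{k+1}.\tag{12}$$

*(c) The two moves of round $k$.* By (7) and (8), $|x^k_j|\le\eta$ on $F_k$. Lemma 1 applied to $T_k$ gives a vector $\xi$, zero outside $F_k$, with

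$$x_j^k+\xi_j=\pm(1-\eta)\quad(j\in F_k),\qquad\|T_k\xi\|_\infty\le200ka_k.$$

The first move is $h=(I-S_kA)^{-1}\xi$. It lies in $H_k$ and agrees with $\xi$ on $F_k$. Thus

$$\|T_kh\|_\infty\le200ka_k.\tag{13}$$

Let $D$ agree with $S_k$ outside $F_k$, and with the signs of the new point on $F_k$. The gap $g$ of the new point vanishes outside $F_k$. On $F_k$ it equals $y_j-(1-\eta)$, so (7) gives

$$0\le g\le2\eta e.$$

The second move is a gap move for this $D$, with $\zeta_j=0$ outside $F_k$. It lies in $H_k$. It produces $x^{k+1},F_{k+1},S_{k+1}$, where $F_{k+1}\subseteq F_k$ and $S_{k+1}$ agrees with $S_k$ outside $F_k$. In particular $H_{k+1}\subseteq H_k$.

To choose $\zeta$, let $Q$ be the matrix of squared entries of $T_k$, and apply Lemma 1 to

$$\begin{bmatrix}T_k(A-D)^{-1}\\Q/\tau_k\end{bmatrix}.$$

We have $0\le Q/\tau_k\le|W_k|$ entrywise. So the rows of this matrix have norm at most $2a_k$, and its column norms are at most the left side of (12). The lemma, with $a=2a_k$, gives a move $h=(A-D)^{-1}\zeta$ for which

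$$\|T_kh\|_\infty\le400ka_k,\qquad\|Q\zeta\|_\infty\le400ka_k\tau_k=0.1\,a_k^2.\tag{14}$$

We verify (10) for $k+1$. The vector $g+\zeta$ is the indicator of $F_{k+1}$. Hence, for every row $i$,

$$\|(T_k)_i\Pi_{k+1}\|^2=Q_i(g+\zeta)\le2\eta a_k^2+0.1\,a_k^2=0.12\,a_k^2.$$

It follows that

$$\|(W_{k+1})_i\|\le\|(T_k)_i\Pi_{k+1}\|+2c\,\|(T_k)_i\|\le(\sqrt{0.12}+2c)\,a_k\le a_{k+1}.$$

The second bound in (10) follows from $\|W_{k+1}\|\le2\|T_k\|$ and (12).

*(d) The last round.* Let $K$ be the first index with $na_K\le1$. In round $K$ we set $U_K=W_K$ and $T_K=0$ instead. Then (9) remains true, and $\|U_K\|_\infty\le1$. Extend $S_K$ to any $D=diag(\pm1)$, and move to the point $(A-D)^{-1}b$, whose gap is zero. This move lies in $H_K$.

*(e) The accumulated error.* The point $x^{10}$ satisfies (7), by (6) and the bound on the opening move. Let $x$ be a point produced in round $k\le K$, and put $\delta=\|y(x)-e\|_\infty$. Summing (9) over the moves made so far gives

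$$P(x-x^0)=P(x^{10}-x^0)+\sum_{l=10}^kU_l(x-x^l)+\sum_hT_{l(h)}h,\tag{15}$$

where $h$ runs over the moves from $x^{10}$ to $x$ and $l(h)$ is the round of $h$.

Every component of $x$ is one of $\pm y_j(x)$, $\pm(y_j(x)-1)$ and $\pm(1-\eta)$. So $\|x\|_\infty\le1+\delta$. In the same way $\|x^l\|_\infty\le1+\eta$ for the earlier points. Since $\sum_{l\ge10}la_l=44$, relations (11) and (13)–(15) give

$$\|P(x-x^0)\|_\infty\le2000+(4000\cdot44+1)(2.01+\delta)+600\cdot44\le2\cdot10^5(2+\delta).\tag{16}$$

By (6), $\delta\le0.004(2+\delta)$, and therefore $\delta<\eta$. This proves (7).

The last point satisfies $Dx=y(x)\ge0.99e$. Hence $|x|=y(x)=Ax-b$. The two stated bounds follow from (7) and (16). There are $O(\log 2n)$ rounds. Each uses Lemma 1 at most twice, with $k=O(\log 2n)$, together with matrix products and inversions. $\diamondsuit$

Our main result is the case $x^0=0$.

**Proposition 3. Existence for Small Singular Values** *If $b<0$ and $\|A\|\le c\gamma(-b)$, then the AVE (1) has a solution. One can be computed in a number of operations polynomial in $n$.*

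*Proof.* Apply Proposition 2 with $x^0=0$, $y^0=-b$ and $V=0$, noting that $\|Y^{-1}AY\|\le\|A\|/\gamma(y^0)$. $\diamondsuit$

The reduction in [11, Proposition 2] carries Proposition 2 above over to the linear complementarity problem (LCP). The matrices covered are close to $-I$, and so are not copositive.

**Corollary 1. Solvability of an LCP** *Suppose that $z^0\ge0$, $w^0=Mz^0+q\ge0$, $z^0+w^0>0$ and $\|M+I\|\le c\gamma(z^0+w^0)$. Then there is a $z\ge0$ with $Mz+q\ge0$ and $z'(Mz+q)=0$.*

*Proof.* We have $\|(M-I)^{-1}\|\le1$. Put $A=(M-I)^{-1}(M+I)$, $b=(M-I)^{-1}q$, $x=(w-z)/2$ and $y=(w+z)/2$. Then $w=Mz+q$ means $y=Ax-b$. Nonnegativity of $w$ and $z$ means $y\ge|x|$, with equality exactly when they are complementary. Since $\|A\|\le\|M+I\|$, Proposition 2 applies. $\diamondsuit$

We next show that the count $2^n$ of [11, Proposition 6] nearly survives the passage from the $\infty$-norm to the 2-norm. The starting points for the rounding come from the pigeonhole argument used by Spencer [12]. We need Kleitman's theorem [10]: a subset of $\{\pm1\}^n$ with Hamming diameter at most $2r<n$, where $r$ is an integer, has at most $\sum_{i\le r}\binom ni$ elements.

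**Proposition 4. Existence of $(2-\varepsilon)^n$ Solutions** *For every $\varepsilon\in(0,1)$ there is a $c(\varepsilon)>0$, independent of $n$, with the following property. If $b<0$ and $\|A\|\le c(\varepsilon)\gamma(-b)$, then the AVE (1) has at least $(2-\varepsilon)^n$ solutions.*

*Proof.* After scaling by $diag(-b)$, we may assume that $b=-e$ and $\|A\|\le\alpha$, where $\alpha=c(\varepsilon)$ is to be chosen. Let $\mathcal H$ be the binary entropy function. Fix $\theta\in(0,1/4)$ such that

$$2^{1-\mathcal H(2\theta)}\exp(-\theta^2/16)>2-\varepsilon.\tag{17}$$

We may assume that $n\ge n_0$, for a large $n_0$ depending only on $\varepsilon$ and $\theta$. Indeed, if $n<n_0$ and $\alpha<1/(2\sqrt{n_0})$, then (2) holds and there are $2^n$ solutions. We also take $\alpha\le\min\{c,\theta\}/4$.

For $s\in\{\pm1\}^n$, let $\beta(s)$ be an integer vector nearest to $As/\theta$. Then $|\beta(s)|\le2|As|/\theta$, so

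$$\|\beta(s)\|_1\le\|\beta(s)\|^2\le tn,\qquad t=4\alpha^2/\theta^2<1.$$

The sum of $t^{\|\beta\|_1}$ over all integer vectors $\beta$ is $((1+t)/(1-t))^n$. Hence $\beta(s)$ takes at most $(t^{-t}(1+t)/(1-t))^n$ values. For small $\alpha$ this number is at most $\exp(\theta^2n/16)$. So $\beta$ is constant on a set $\mathcal C$ of at least $2^n\exp(-\theta^2n/16)$ sign vectors.

Call $s\in\mathcal C$ *paired* if some $\tilde s\in\mathcal C$ differs from it in at least $(1-\theta)n$ components. The unpaired vectors form a set of diameter below $(1-\theta)n$. Apply Kleitman's theorem with $r=\lceil(1-\theta)n/2\rceil\le(\frac12-\frac\theta4)n$, followed by Hoeffding's inequality. This shows that at most $2^n\exp(-\theta^2n/8)$ vectors are unpaired. For large $n_0$, at least half of $\mathcal C$ is therefore paired.

For a paired $s$ put $x^0=(1-\theta)(s-\tilde s)/2$. Then

$$\|Ax^0\|_\infty\le\theta/2,\qquad y^0=e+Ax^0\ge|x^0|,\qquad s'x^0\ge(1-2\theta)n.$$

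Also $y^0>0$ and $\|Y^{-1}AY\|\le2\alpha\le c$. Proposition 2, with the single row $V=s'Y/(2\sqrt n)$, gives a solution $x$ that has no zero component and satisfies $|s'(x-x^0)|\le2\cdot10^6\sqrt n$.

Let $\sigma$ be the sign vector of $x$. From $|x|=e+Ax$ we get $\|x\|\le2\sqrt n$ and $\|x-\sigma\|_1=\|Ax\|_1\le2\alpha n$. Hence, for large $n_0$,

$$s'\sigma\ge(1-2\theta)n-2\cdot10^6\sqrt n-2\alpha n\ge(1-4\theta)n.$$

So every paired vector is within Hamming distance $2\theta n$ of the sign vector of a solution. A Hamming ball of that radius has at most $2^{\mathcal H(2\theta)n}$ points. The number of solutions is therefore at least

$$\tfrac12\Big(2^{1-\mathcal H(2\theta)}\exp(-\theta^2/16)\Big)^n,$$

which exceeds $(2-\varepsilon)^n$ for large $n_0$, by (17). $\diamondsuit$

## 4. Nonexistence of Solutions and Sharpness

Our first example shows that the bound in Proposition 3 can be improved only by a constant factor, whatever the value of $\gamma$.

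**Example 1.** Let $0<\gamma\le1$ and $a>\gamma$, and consider

$$|x_1|=1,\qquad|x_2|=\gamma+ax_1,\qquad|x_3|=\gamma-ax_1.$$

Here $b=-(1,\gamma,\gamma)'$ and $\|A\|=\sqrt2\,a$. There is no solution, since one of the last two right sides is negative. Thus $c$ cannot be replaced by any number above $\sqrt2$.

The second example shows that $\varepsilon$ cannot be removed from Proposition 4.

**Example 2.** Fix $\alpha>0$ and an integer $r>\alpha^{-2}$. The system

$$|x_j|=1\quad(j\le r),\qquad|x_{r+1}|=1+\frac\alpha{\sqrt r}\sum_{j\le r}x_j$$

has $b=-e$ and $\|A\|=\alpha$. It has at most $2^{r+1}-2$ solutions, because $x_1=\dots=x_r=-1$ is impossible. Independent copies of it form AVEs of arbitrarily large order with the same norm. Their solutions occupy an exponentially small fraction of the orthants.

Finally, a constant factor separates guaranteed solvability from intractability.

**Proposition 5. Hardness for a Larger Constant** *It is NP-hard to decide whether (1) is solvable, even when $b=-e$ and $\|A\|\le\sqrt6$.*

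*Proof.* Consider a family of three-element sets in which each element belongs to four sets. It is NP-complete to decide whether the elements can be two-colored with no set monochromatic [3]. The incidence matrix $V$ has $\|V\|^2\le\|V\|_1\|V\|_\infty=12$. A coloring $s\in\{\pm1\}^d$ has the required property exactly when $\|Vs\|_\infty\le2$. Apply Proposition 1 with $a=1/2$. $\diamondsuit$

## 5. Conclusion and Outlook

When $b<0$, a bound of order $\gamma$ on the singular values of $A$ guarantees a solution of the AVE in every dimension, and no larger order does. This complements the singular value criteria of [11] for unique solvability and for nonexistence.

Two questions remain open. The first is the best constant in (3), which lies between $10^{-8}$ and $\sqrt2$. The second is whether $\|A\|$ can be replaced in (3) by the largest column norm of $A$. By Proposition 1, such a result would contain the full Komlós theorem. Our proof does not reach it, because it uses the 2-norm to bound $(A-D)^{-1}$ for all sign matrices $D$ at once.
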